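\documentclass[envcountsect]{svjour3}

\smartqed
\usepackage{bm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\begin{document}

\title{Generalized tensor equations with leading ${\rm Z}^+$-tensors:
existence of solutions by linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Generalized tensor equations by linear algebra}
\institute{}

\maketitle

\begin{abstract}
Yan, Ling, Ling and He used topological degree to show that a system of generalized tensor equations (GTEs) has a nonempty compact solution set whenever its leading tensor is a ${\rm Z}^+$-tensor. This paper gives a short, self-contained proof of their theorem for all orders and dimensions. An explicit perturbation turns the GTEs into systems whose $i$-th equation is led by an odd power of the $i$-th unknown. Such systems are solvable because a real matrix of odd size has a real eigenvalue, and any cluster point of their solutions solves the GTEs. No degree theory, fixed point theorem or B\'ezout theorem is used, and nothing is differentiated, integrated or triangulated.
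\keywords{Generalized tensor equations \and ${\rm Z}^+$-tensor \and existence of solutions \and common eigenvector}
\end{abstract}

\section{Introduction}\label{Introd}
For integers $m\geq 2$ and $n\geq 1$, write $\mathbb{T}_{m,n}$ for the space of real tensors $\mathcal{A}=(a_{i_1i_2\cdots i_m})$ with indices in $[n]:=\{1,2,\cdots,n\}$. Each such tensor defines a homogeneous polynomial map $x\mapsto\mathcal{A}x^{m-1}$ of $\mathbb{R}^n$ through
\begin{equation*}
(\mathcal{A}x^{m-1})_i=\sum_{i_2,\cdots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\quad i\in[n].
\end{equation*}
Ding and Wei \cite{DW16} studied the tensor equations $\mathcal{A}x^{m-1}=b$ for nonsingular M-tensors and positive vectors $b$. Yan, Ling, Ling and He \cite{YLLH18} allowed terms of lower order, which leads to the generalized tensor equations (GTEs)
\begin{equation}\label{GTE}
\mathcal{A}_1x^{m-1}+\mathcal{A}_2x^{m-2}+\cdots+\mathcal{A}_{m-1}x=b,
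\end{equation}
with $\mathcal{A}_k\in\mathbb{T}_{m-k+1,n}$ and $b\in\mathbb{R}^n$. Their main result \cite[Theorem 3.4]{YLLH18} says that the solution set of \eqref{GTE} is nonempty and compact if $\mathcal{A}_1$ is a ${\rm Z}^+$-tensor (see Definition \ref{Zplus}).

The earlier routes to this result that we know of all rest on a substantial existence theorem. The proof in \cite{YLLH18} uses the Brouwer degree, the Poincar\'e--Bohl and Kronecker theorems, and exceptional families of elements. A standard shortcut replaces these by Brouwer's fixed point theorem. That theorem, however, is equivalent to the result in question (see Remark \ref{Brouwer}), so the work is merely moved into its proof, for instance into triangulations and Sperner's lemma \cite{KKM29}, or into the inverse function theorem and the change of variables in multiple integrals \cite{Mil78,Rog80} (see also \cite{Kry25}). Alternatively, one can argue according to the parity of $m$. For even $m$, it is enough that $\mathcal{A}_1x^{m-1}$ vanish only at the origin. This follows from Borsuk's theorem \cite[Lemma 1]{Wal18} or from the real B\'ezout theorem \cite[Theorem 3.3]{IN22}. For odd $m$, a degree argument going back to Kaplan and Yorke shows that there is no ${\rm Z}^+$-tensor, see \cite[Proposition 4]{Wal18}.

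In this paper, we prove the theorem from linear algebra and the compactness of closed bounded sets, with no case distinction. Write \eqref{GTE} as $F(x)={\bm 0}$. The proof consists of solving
\begin{equation}\label{idea}
x_i^d+r\big(MF_i(x)+\|F(x)\|^2x_i\big)=0,\quad i\in[n],
\end{equation}
for a large constant $M$ and a large odd integer $d$, and then letting $r\to\infty$. The term $x_i^d$ makes \eqref{idea} an eigenvalue problem of odd size $d^n$, and the term $\|F(x)\|^2x_i$ keeps its solutions bounded.

The algebraic ingredient, Lemma \ref{odd}, is not new. It is an easy special case of the real B\'ezout theorem of Behrend \cite{Beh40} and Lang \cite{Lan53}, and perturbing a system and passing to the limit is a classical device in that subject (see the account in \cite{Sjo17}). We prove the lemma in full by combining a standard dimension count from the theory of Gr\"obner bases \cite{CLO}, Stickelberger's description of solutions as joint eigenvalues (see \cite{GPV18}), and Derksen's argument for common eigenvectors in odd dimension \cite{Der03}. Our contribution is the reduction \eqref{idea}, which shows that this special case suffices and which we have not seen elsewhere.

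Section \ref{prelim} contains the definition of ${\rm Z}^+$-tensors and the algebraic lemma. The existence theorem is proved in Section \ref{ExistRes}, and Section \ref{Concl} closes the paper.

\medskip
\noindent{\bf Notation}. Vectors are columns, ${\bm 0}$ is the zero vector, and $\|x\|=\sqrt{x^\top x}$. We put $x^{[d]}=(x_1^d,\cdots,x_n^d)^\top$ and $\mathbb{N}=\{0,1,2,\cdots\}$. The ring of real polynomials in $x_1,\cdots,x_n$ is $\mathbb{R}[x]$. The degree of a polynomial is its total degree, and that of a polynomial map is the largest degree of a component. For $q=(q_1,\cdots,q_n)$ and $\alpha\in\mathbb{N}^n$, we write $q^\alpha=q_1^{\alpha_1}\cdots q_n^{\alpha_n}$.

\section{Preliminaries}\label{prelim}
This section recalls the class of leading tensors under study and then solves the polynomial systems to which \eqref{GTE} will be reduced.

\begin{definition}[\cite{YLLH18}]\label{Zplus}
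A tensor $\mathcal{A}\in\mathbb{T}_{m,n}$ is called a ${\rm Z}^+$-tensor if $\mathcal{A}x^{m-1}+tx\neq{\bm 0}$ for all $x\in\mathbb{R}^n\backslash\{{\bm 0}\}$ and all $t\geq 0$.
\end{definition}

\begin{lemma}\label{odd}
Let $d$ be an odd positive integer and let $p:\mathbb{R}^n\to\mathbb{R}^n$ be a polynomial map of degree less than $d$. Then $x^{[d]}+p(x)={\bm 0}$ has a solution in $\mathbb{R}^n$.
\end{lemma}

\begin{proof}
Put $q_i=x_i^d+p_i$. Each exponent vector is uniquely of the form $d\alpha+\beta$ with $\alpha\in\mathbb{N}^n$ and $\beta\in\{0,\cdots,d-1\}^n$, and
\begin{equation*}
q^\alpha x^\beta=x^{d\alpha+\beta}+\text{terms of lower degree}.
\end{equation*}
Thus the polynomials $q^\alpha x^\beta$ arise from the monomials by a triangular transformation with unit diagonal, and so form a basis of $\mathbb{R}[x]$. Multiplication by $q_i$ just raises $\alpha_i$ by one, so the basis elements with $\alpha\neq{\bm 0}$ span exactly the ideal $I=q_1\mathbb{R}[x]+\cdots+q_n\mathbb{R}[x]$. Hence $V=\mathbb{R}[x]/I$ has odd dimension $d^n$.

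Among the subspaces of $V$ that are invariant under multiplication by all of $x_1,\cdots,x_n$, choose one, $W$, of least odd dimension. For each $i$, multiplication by $x_i$ on $W$ has a real eigenvalue $z_i$, since $\dim W$ is odd. The kernel and the image of multiplication by $x_i-z_i$ on $W$ are again invariant, and their dimensions add up to $\dim W$. The image is smaller than $W$, so its dimension is even. The kernel therefore has odd dimension, so it is all of $W$.

Thus each $x_i$ acts on $W$ as the scalar $z_i$, and consequently each $q_j$ acts as the scalar $q_j(z)$, where $z=(z_1,\cdots,z_n)^\top$. But $q_j$ acts as zero on $V$, and $W\neq\{0\}$. Hence $q_j(z)=0$ for all $j\in[n]$.
\qed\end{proof}

\section{Existence of solutions to \eqref{GTE}}\label{ExistRes}
Fix $\Lambda=(\mathcal{A}_1,\cdots,\mathcal{A}_{m-1})\in\mathbb{T}_{m,n}\times\cdots\times\mathbb{T}_{2,n}$ and $b\in\mathbb{R}^n$, and set
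\begin{equation*}
F(x)=\sum_{k=1}^{m-1}\mathcal{A}_kx^{m-k}-b,\qquad
{\rm SOL}(\Lambda,b)=\{x\in\mathbb{R}^n:F(x)={\bm 0}\}.
\end{equation*}
The hypothesis on $\mathcal{A}_1$ enters only through the following bound, a quantitative form of the normalization argument in \cite{YLLH18}.

\begin{proposition}\label{bound}
If $\mathcal{A}_1$ is a ${\rm Z}^+$-tensor, then there is an $R>0$ such that
\begin{equation}\label{far}
\|F(x)+tx\|\geq 1\quad\text{whenever }\|x\|\geq R\text{ and }t\geq 0.
\end{equation}
\end{proposition}

\begin{proof}
On the set $\{(u,s):\|u\|=1,\ s\geq0\}$, the continuous function $\|\mathcal{A}_1u^{m-1}+su\|$ is positive and tends to infinity with $s$, uniformly in $u$. It therefore has a minimum $c>0$. Taking $u=x/\|x\|$ and $s=t/\|x\|^{m-2}$ gives $\|\mathcal{A}_1x^{m-1}+tx\|\geq c\|x\|^{m-1}$ for $x\neq{\bm 0}$ and $t\geq0$. The other terms of $F$ have degree at most $m-2$, so there is a constant $C$ with
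\begin{equation*}
\|F(x)+tx\|\geq c\|x\|^{m-1}-C\|x\|^{m-2}\quad\text{for }\|x\|\geq1,\ t\geq0.
\end{equation*}
The right-hand side is at least $1$ for large $\|x\|$.
\qed\end{proof}

We can now prove the theorem of Yan, Ling, Ling and He.

\begin{theorem}\label{Exists}
If $\mathcal{A}_1$ is a ${\rm Z}^+$-tensor, then ${\rm SOL}(\Lambda,b)$ is nonempty and compact, whatever $\mathcal{A}_2,\cdots,\mathcal{A}_{m-1}$ and $b$ may be.
\end{theorem}

\begin{proof}
The solution set is closed, and it is bounded by \eqref{far} with $t=0$. To find a point in it, choose $M>R$ such that $\|x\|\|F(x)\|<M$ whenever $\|x\|\leq R$, and define the polynomial map
\begin{equation*}
G(x)=MF(x)+\|F(x)\|^2x.
\end{equation*}
Fix an odd integer $d$ larger than the degree of $G$. By Lemma \ref{odd}, for each $r=1,2,\cdots$ there is a real solution $x^{(r)}$ of
\begin{equation}\label{pert}
x^{[d]}+rG(x)={\bm 0}.
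\end{equation}

These solutions are bounded. Indeed, since $d+1$ is even, \eqref{pert} implies $x^\top G(x)=-r^{-1}\sum_i x_i^{d+1}\leq0$, and so
\begin{equation*}
\|x\|^2\|F(x)\|^2\leq-Mx^\top F(x)\leq M\|x\|\|F(x)\|.
\end{equation*}
Thus $\|x\|\|F(x)\|\leq M$. This forces $\|x\|\leq M$, because $\|F(x)\|\geq1$ when $\|x\|>M$, by \eqref{far}.

It follows from \eqref{pert} that $G(x^{(r)})\to{\bm 0}$, so a cluster point $\bar x$ of $\{x^{(r)}\}$ satisfies
\begin{equation}\label{limit}
MF(\bar x)=-\|F(\bar x)\|^2\bar x.
\end{equation}
By \eqref{far} with $t=\|F(\bar x)\|^2/M$, we have $\|\bar x\|<R$. Taking norms in \eqref{limit} gives
\begin{equation*}
\big(M-\|\bar x\|\|F(\bar x)\|\big)\,\|F(\bar x)\|=0.
\end{equation*}
The first factor is positive by the choice of $M$. Hence $F(\bar x)={\bm 0}$.
\qed\end{proof}

The next remark is not needed for the proof. It explains why an appeal to Brouwer's theorem would only have relocated the difficulty.

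\begin{remark}\label{Brouwer}
Theorem \ref{Exists} and Brouwer's fixed point theorem are quickly derived from each other. If $F$ had no zero, Brouwer's theorem would give a fixed point of $x\mapsto-RF(x)/\|F(x)\|$ in the ball $\|x\|\leq R$. This point would satisfy $\|x\|=R$ and $F(x)+tx={\bm 0}$ with $t>0$, contrary to \eqref{far}.

For the converse, we use the odd extension and homogenization familiar from algebraic proofs of the Borsuk--Ulam theorem (see \cite{Kne82,Sjo17}). Suppose that $g$ is a continuous retraction of the closed unit ball of $\mathbb{R}^n$ onto its boundary. On the sphere $S=\{(x,s)\in\mathbb{R}^n\times\mathbb{R}:\|x\|^2+s^2=1\}$, let $h(x,s)=g(x)$ for $s\geq0$ and $h(x,s)=-g(-x)$ for $s\leq0$. Then $h$ is continuous and odd, $\|h\|=1$, and $h(x,0)=x$. The Weierstrass approximation theorem gives a polynomial map $P$ with $\|P-h\|<1$ on $S$. After passing to the odd part of $P$ and multiplying its homogeneous components by powers of $\|x\|^2+s^2$, we may assume that $P$ is homogeneous of odd degree. Since $P$ has no zero on $S$, the system $P(x,1)={\bm 0}$ has no solution. But this system has the form \eqref{GTE} with $\mathcal{A}_1x^{m-1}=P(x,0)$, and $x^\top P(x,0)>0$ for $\|x\|=1$, so $\mathcal{A}_1$ is a ${\rm Z}^+$-tensor. Theorem \ref{Exists} therefore rules out $g$, which is the no-retraction form of Brouwer's theorem.
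\end{remark}

\section{Conclusion}\label{Concl}
The existence theorem for GTEs with a leading ${\rm Z}^+$-tensor has been obtained from one growth estimate, one eigenvalue problem of odd size and one passage to the limit. Although the theorem is as strong as Brouwer's, the role of degree theory in its proof can be played by the fact that a real polynomial of odd degree in one variable has a real root. The eigenvalue problem has size $d^n$, so the argument is meant as an existence proof and not as a substitute for the numerical method of \cite{YLLH18}.

\end{document}
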